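\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption ($\mathcal A$1)}
\numberwithin{equation}{section}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essliminf}{ess\,liminf}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Pt}{\mathcal P_2}
\newcommand{\Wt}{\mathcal W_2}
\newcommand{\LL}{\mathscr L}
\newcommand{\NN}{\mathscr N}
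\newcommand{\cc}{\mathsf c}
\newcommand{\MM}{\mathsf M}
\newcommand{\bW}{\mathbf W}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}[1]{\PP^{W^0}_{#1}}

\title{Stochastic Hamilton-Jacobi-Bellman Equations in the Wasserstein Space with Random, Degenerate and Controlled Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic Hamilton-Jacobi-Bellman equation of a mean field control problem whose data are merely measurable functions of time and of the common noise. The control set is compact. The data are bounded, continuous in the control, and Lipschitz in the state and in the $2$-Wasserstein distance. Under these assumptions alone, the value function is shown to be the unique viscosity solution among continuous adapted fields with square integrable supremum. Both the idiosyncratic and the common diffusion coefficient may be random and degenerate, and may depend on the state, its conditional law and the control. The test functions are smooth random fields on the Wasserstein space with at most quadratic growth. The proof constructs classical sub- and supersolutions by means of a Fourier mollification and of Lipschitz feedback controls obtained from entropic optimal transport. It compares them with viscosity solutions through a variational principle for stopping times and random measures.
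\end{abstract}

\section{Introduction}

Mean field control describes a planner who steers a large population of interacting agents. The subject goes back to Huang, Malham\'e and Caines \cite{HMC} and Lasry and Lions \cite{LL}; a general reference is Carmona and Delarue \cite{CD}. When the agents share a non-Markovian environment, the data are random and so is the value function. Dynamic programming then leads to a backward stochastic PDE on a space of measures.

The problem considered here is to minimize
\begin{equation}\label{cost}
\E\Big[\int_0^T f_s(X_s,\mu_s,\alpha_s)\,ds+g(X_T,\mu_T)\Big]
\end{equation}
over controls $\alpha$ with values in a compact set $A$, subject to
\begin{equation}\label{state}
dX_s=b_s(X_s,\mu_s,\alpha_s)\,ds+\sigma_s(X_s,\mu_s,\alpha_s)\,dW_s+\sigma^0_s(X_s,\mu_s,\alpha_s)\,dW^0_s,\qquad \mu_s=\law{X_s}.
\end{equation}
Here $W$ is the idiosyncratic noise, $W^0$ is the common noise, and $\mu_s$ is the conditional law of $X_s$ given $W^0$. All five data may depend measurably on the past of $W^0$. The unknown of the associated stochastic Hamilton-Jacobi-Bellman (SHJB) equation is a random field on the Wasserstein space $\Pt=\Pt(\R^d)$, formally of the form $du=\Game_tu\,dt+\Game_wu\,dW^0_t$, and the equation is
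\begin{equation}\label{SHJB}
\begin{cases}
-\Game_tu-\mathbb H(t,\mu,\partial_\mu u,\partial_x\partial_\mu u,\partial_\mu^2u,\partial_\mu\Game_wu)=0,&(t,\mu)\in[0,T)\times\Pt,\\
u(T,\mu)=G(\mu):=\int g(x,\mu)\,\mu(dx),&\mu\in\Pt .
\end{cases}
\end{equation}
With $M:N=\sum_{i,j}M_{ij}N_{ij}$, the Hamiltonian is
\begin{align*}
\mathbb H(t,\mu,P_1,P_2,P_3,P_4)=\inf_{\pi}\Big\{&\int\Big(f_t+b_t\cdot P_1+\tfrac12(\sigma_t\sigma_t^\intercal+\sigma^0_t\sigma_t^{0;\intercal}):P_2+\sigma^0_t:P_4\Big)\,d\pi\\
&+\frac12\iint\sigma^0_t(x,\mu,a)\sigma_t^{0;\intercal}(x',\mu,a'):P_3(x,x')\,\pi(dx,da)\,\pi(dx',da')\Big\},
\end{align*}
where $\pi$ runs over the probability measures on $\R^d\times A$ with first marginal $\mu$. If $\sigma^0$ is not controlled, the infimum can be taken inside the integral, and \eqref{SHJB} is the equation of Cheung, Qiu and Badescu \cite{CQB}.

For deterministic data there are several viscosity theories. Pham and Wei \cite{PW} lift the equation to a Hilbert space. Wu and Zhang \cite{WZ} test on compact sets of measures. Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR} use particle approximations and a smooth variational principle. Common noise is treated by Daudin, Jackson and Seeger \cite{DJS} for semilinear equations, and by Cheung, Tai and Qiu \cite{CTQ} and Bayraktar et al.\ \cite{BCEQTZ} for controlled $\sigma$. In \cite{CTQ,BCEQTZ} the coefficient $\sigma^0$ is uncontrolled, the diffusion coefficients do not depend on the law, and one of the two viscosity inequalities is strengthened by admitting test functions of the joint law of state and control. Bayraktar, Ekren, He and Zhang \cite{BEHZ} allow a smooth, uncontrolled, state- and law-dependent $\sigma^0$ in dimension one. Zhou, Touzi and Zhang \cite{ZTZ} cover controlled, degenerate and even random volatilities. Their equation is posed on a space of processes, and their test functions contain a singular part which is in general not law invariant.

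For random data without a measure argument, the SHJB equation is due to Peng \cite{Peng}. Viscosity solutions with random test fields were introduced by Qiu \cite{Qiu18}; see also Qiu and Zhang \cite{QZ}. Uniqueness in $\R^d$ for random, degenerate and controlled diffusions was proved recently by Qiu \cite{Qiu26}. In the Wasserstein space, the only uniqueness theorem for \eqref{SHJB} that we know of is \cite[Theorem 3.4]{CQB}. In addition to the boundedness and Lipschitz condition ($\mathcal A$1) recalled in Section \ref{sec:ass}, it assumes that
\begin{itemize}
\item $\sigma^0$ is not controlled (condition ($\mathcal A$2) there);
\item $b$ and $f$ are continuous in time, and $b,f,g$ are strongly measurable for the supremum norm (($\mathcal A$3));
\item $\sigma$ and $\sigma^0$ are deterministic and independent of the law, and either depend on time only (($\mathcal B$1)) or are both uniformly nondegenerate (($\mathcal B$2)).
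\end{itemize}

We remove all of these additional conditions. Under ($\mathcal A$1) alone we prove the following.
\begin{enumerate}[(a)]
\item The value function $v$ is a viscosity solution of \eqref{SHJB}. Among continuous adapted fields with square integrable supremum, every subsolution lies below $v$ and every supersolution lies above $v$ (Theorems \ref{thm:exist} and \ref{thm:unique}). Our definition differs from that of \cite{CQB} mainly in two respects: test functions must touch over the whole of $\Pt$, and they may contain a linear functional of quadratic growth. Without such terms uniqueness would fail (Remark \ref{rem:sharp}).
\item The same comparison with $v$ holds for the localized notion of solution of \cite{CQB}, with the localizing sets taken closed in probability (Theorem \ref{thm:local}).
\item At a given time, $v$ is approximated in $L^1$ by classical subsolutions at each compactly supported measure, and by classical supersolutions at arbitrarily small Gaussian perturbations of that measure (Theorem \ref{thm:barrier}).
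\end{enumerate}
As in \cite{CQB}, the data are bounded. We do not treat the unbounded coefficients that \cite{BCEQTZ,Qiu26,ZTZ} allow in their settings.

The plan of squeezing a viscosity solution between smooth random fields comes from \cite{Qiu18,CQB}. In \cite{Qiu26} the lower fields are obtained from shaken value functions and the upper fields from controlled trajectories. We keep this division, but three difficulties arise in the Wasserstein space.

The first is to smooth $v$ in the measure while keeping the subsolution inequality. We use a form of Krylov's shaking of the coefficients \cite{Kry} which moves all randomness from the dynamics into the cost. We combine it with the Fej\'er mollification of Cecchin and Delarue \cite{CeD}, transferred from the torus to $\R^d$ and realized by random maps close to the identity. No particle approximation is needed.

The second difficulty is the main one. In $\R^d$, a smoothed distance to a controlled trajectory yields a supersolution, because the control of the trajectory can be copied; this is the guide principle of Krasovskii and Subbotin \cite{KS}. In $\Pt$ the guide may use different controls at the same position, whereas a smooth function of the measure sees only positions. We therefore construct a nearby flow of measures which follows, at the times of a fine grid, a randomized feedback that is Lipschitz in the position. At each grid time we recouple the flow with the guide by entropic optimal transport. This decreases a free energy and leaves the flow unchanged. The Lipschitz constant of the feedback depends neither on the grid nor on any ellipticity. (Recoupled flows are used for a different purpose by Munoz \cite{Mun}.)

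The third difficulty is to produce a contact point that is measurable in $\omega$. This is the obstacle, noted in \cite{CQB}, to using the Borwein-Preiss principle \cite{BP}. We run an iteration of Borwein-Preiss type on expectations, penalizing only the tails of the measure. The resulting perturbation is deterministic, smooth and linear in $\mu$. For deterministic perturbed optimization on $\Pt$, see Bertucci and Lions \cite{BL}.

Section \ref{sec:dpp} formulates the problem and proves the dynamic programming principle. Section \ref{sec:visc} defines viscosity solutions and proves existence and uniqueness. The classical sub- and supersolutions are constructed in the Appendix.

\section{Dynamic Programming Principle}\label{sec:dpp}

\subsection{The Probability Space and Notations}

The complete space $(\Omega^0,\F^0,\PP^0)$ carries an $m$-dimensional Brownian motion $W^0$ with augmented filtration $\mathbb F^0=(\F^0_t)$. The space $\Omega^1=[0,1]\times C([0,T];\R^m)$ carries the product $\PP^1$ of Lebesgue and Wiener measure. Its coordinates are $U$ and $W$, and $\F^1_t=\sigma(U,W_{\cdot\wedge t})$. We split $U$ into two independent uniform variables $U_1,U_2$. On $\Omega=\Omega^0\times\Omega^1$, let $\mathbb F=(\F_t)$ be the augmented filtration of $(U,W,W^0)$.

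We write $\mathcal T_t$ for the set of $\mathbb F^0$-stopping times with values in $[t,T]$, and $\E_\tau=\E[\,\cdot\,|\F^0_\tau]$. The expectation $\E^1$ integrates out $\omega^1$. For a random variable $\xi$ on $\Omega$, we let $\law\xi$ be the law of $\xi(\omega^0,\cdot)$ and $\|\xi\|=(\E^1|\xi|^2)^{1/2}$. The distance on $\Pt$ is $\Wt$, and we write $\mu(\varphi)=\int\varphi\,d\mu$ and $M_2(\mu)=\mu(|\cdot|^2)$.

For a Banach space $\mathbb X$, the space $\mathcal S^p(\mathbb X)$ consists of the continuous $\mathbb F^0$-adapted processes whose supremum is in $L^p$. The space $\mathcal L^2(\mathbb X)$ consists of the square integrable $\mathbb F^0$-progressive processes. For a triple $c=(\beta,\gamma,\gamma^0)\in\R^d\times\R^{d\times m}\times\R^{d\times m}$ we abbreviate
\[
c\,d\bW=\beta\,dt+\gamma\,dW+\gamma^0\,dW^0 .
\]
We use the weights
\[
\psi_R(x)=\frac{(1+|x|^2)^2}{1+|x|^2/R^2}\quad(R\ge1),\qquad\psi_\infty(x)=(1+|x|^2)^2 .
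\]
They increase with $R$. For finite $R$, the second and third derivatives of $\psi_R$ are bounded. Since the first two derivatives of $\log\psi_R$ are bounded uniformly in $R$, we have
\begin{equation}\label{weights}
1+|x|^2\le\psi_R\le\psi_\infty,\qquad|D\psi_R|+|D^2\psi_R|\le C_d\,\psi_R .
\end{equation}

\subsection{Assumptions}\label{sec:ass}

Put $\cc=(b,\sigma,\sigma^0)$.

\begin{assumption}
The set $A$ is a compact metric space. The functions $\cc_t(x,\mu,a)$ and $f_t(x,\mu,a)$ are $\mathbb F^0$-progressive for each $(x,\mu,a)$, and continuous in $(x,\mu,a)$ for each $(t,\omega^0)$. The function $g(x,\mu)$ is $\F^0_T$-measurable. There is a constant $K\ge1$ such that $\cc,f,g$ are bounded by $K$, and are $K$-Lipschitz in $(x,\mu)$ for the distance $|x-x'|+\Wt(\mu,\mu')$.
\end{assumption}

This is the standing assumption of \cite{CQB}, and it is the only one we make. Constants $C$ depend only on $K,T,d,m$ and, once it is fixed, on an initial measure $\mu_0$. Any other dependence is indicated.

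\subsection{The Problem and Conditional Law Invariance}

Controls are $\mathbb F$-progressive $A$-valued processes. For $\tau\in\mathcal T_0$ and $\xi\in L^2(\F_\tau;\R^d)$, equation \eqref{state} has a unique solution $X=X^{\tau,\xi,\alpha}$ with $X_\tau=\xi$. Set
\[
J(\tau,\xi,\alpha)=\E_\tau\Big[\int_\tau^Tf_s(X_s,\mu_s,\alpha_s)\,ds+g(X_T,\mu_T)\Big],\qquad V(\tau,\xi)=\essinf_\alpha J(\tau,\xi,\alpha).
\]

\begin{theorem}\label{thm:dpp}
Let ($\mathcal A$1) hold. There is a bounded adapted field $v(t,\mu)$, jointly continuous and $C$-Lipschitz in $\mu$, with $v(T,\cdot)=G$, such that the following hold.
\begin{enumerate}[(i)]
\item $V(\tau,\xi)=v(\tau,\law\xi)$, and $\E V(\tau,\xi)=\inf_\alpha\E J(\tau,\xi,\alpha)$.
\item For $\tau\le\theta$ in $\mathcal T_0$,
\[
v(\tau,\law\xi)=\essinf_\alpha\E_\tau\Big[\int_\tau^\theta f_s(X_s,\mu_s,\alpha_s)\,ds+v(\theta,\mu_\theta)\Big].
\]
\item $|v(t,\mu)-\E_tv(s,\mu)|\le C\sqrt{s-t}$ for $t\le s$.
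\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} Gronwall's lemma and the flow property give
\begin{equation}\label{Jlip}
|J(\tau,\xi,\alpha)-J(\tau,\xi',\alpha)|\le C\|\xi-\xi'\|,\qquad
J(\tau,\xi,\alpha)=\E_\tau\Big[\int_\tau^\theta f_s\,ds+J(\theta,X_\theta,\alpha)\Big].
\end{equation}
Controls can be concatenated at $\theta$ and pasted along events of $\F^0_\theta$. Hence the costs at time $\theta$ are directed downward, and their essential infimum commutes with conditional expectations. This gives the second part of (i), and (ii) with $V$ in place of $v$. If $\theta\le\tau+h$, then $\E_\tau\|X_\theta-\xi\|\le C\sqrt h$, so that
\begin{equation}\label{Vtime}
|V(\tau,\xi)-\E_\tau V(\theta,\xi)|\le C\sqrt h .
\end{equation}

\textbf{Step 2.} Let $t$ be deterministic, and let $\xi,\xi'$ be simple $\F^1_t$-measurable variables with the same law. The pair $(U,W_{\cdot\wedge t})$ generates an atomless standard probability space, so an automorphism of this space carries $\xi$ to $\xi'$. Extend it by the identity on $W^0$ and on the increments of $W$ after $t$. The extension maps controls on $[t,T]$ to controls and preserves $J$. Thus $V(t,\xi)$ depends only on the law of $\xi$.

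By \eqref{Jlip} this function of the law is $C$-Lipschitz, so it extends from a countable dense set to a field $v(t,\cdot)$ on $\Pt$. Any $\xi\in L^2(\F_t)$ is a limit of finite sums $\sum_i1_{B_i}\xi_i$, with $(B_i)$ an $\F^0_t$-partition and $\xi_i$ as above. Locality and \eqref{Jlip} then give $V(t,\xi)=v(t,\law\xi)$, and \eqref{Vtime} gives (iii).

\textbf{Step 3.} Let $t_n^+$ be the first point of $2^{-n}T\mathbb Z$ that is at least $t$, and put $v_n(t,\mu)=\E_tv(t_n^+,\mu)$. Martingales of $\mathbb F^0$ are continuous. By (iii), the jumps of $v_n(\cdot,\mu)$ and the quantity $\sup_t|v_n(t,\mu)-v_{n+1}(t,\mu)|$ are at most $C2^{-n/2}$. The limit is therefore a continuous version of $v(\cdot,\mu)$, and the Lipschitz bound makes it jointly continuous. By locality, the first part of (i) holds for stopping times with finitely many values. The general case follows from \eqref{Vtime} by approximating $\tau$ from above.
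\end{proof}

In \cite{CQB}, a control starting at time $t$ does not observe $W$ before $t$. This gives the same function $v$, because $(U,W_{\cdot\wedge t})$ can be coded by one uniform variable, as in Step 2.

\section{Viscosity Solutions}\label{sec:visc}

\subsection{Smooth Random Fields and the It\^o-Wentzell Formula}

We write $\partial_\mu$ for the Lions derivative \cite{CD}. The class $\mathscr S$ below is that of \cite{CQB}.

\begin{definition}
A field $\phi\in\mathcal S^2(C_b(\Pt))$ belongs to $\mathscr S$ if
\begin{enumerate}[(a)]
\item $d\phi(t,\mu)=\Game_t\phi(t,\mu)\,dt+\Game_w\phi(t,\mu)\,dW^0_t$, with $\Game_t\phi$ and $\Game_w\phi$ in $\mathcal L^2(C_b(\Pt))$;
\item $\partial_\mu\phi$, $\partial_x\partial_\mu\phi$, $\partial^2_\mu\phi$ and $\partial_\mu\Game_w\phi$ exist and belong to $\mathcal S^\infty(C_b)$;
\item these four derivatives and $\Game_t\phi$ are H\"older continuous in the measure and space variables, with some exponent $\vartheta\in(0,1)$, uniformly in $(t,\omega^0)$.
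\end{enumerate}
The class $\mathscr S_2$ consists of the sums of an element of $\mathscr S$ and finitely many terms $\lambda(t)\mu(\psi)$. Here $\lambda\in C^1([0,T])$ and $\psi\in C^3(\R^d)$ are deterministic, and $D^2\psi$ and $D^3\psi$ are bounded.
\end{definition}

Let $\xi$, $a$ and $c=(\beta,\gamma,\gamma^0)$ be random variables on $\Omega^1$, where $\xi$ has law $\mu\in\Pt$, $a$ is $A$-valued and $c$ is bounded. Let primes denote an independent copy. For $\phi\in\mathscr S_2$, with all derivatives taken at $(t,\mu)$, put
\begin{align*}
\LL_t\phi[\xi,c]={}&\Game_t\phi+\E^1\Big[\beta\cdot\partial_\mu\phi(\xi)+\tfrac12(\gamma\gamma^\intercal+\gamma^0\gamma^{0;\intercal}):\partial_x\partial_\mu\phi(\xi)+\gamma^0:\partial_\mu\Game_w\phi(\xi)\Big]\\
&+\tfrac12\E^1\E^{1\prime}\big[\gamma^0(\gamma^{0\prime})^\intercal:\partial^2_\mu\phi(\xi,\xi')\big],\\
\NN_t\phi[\xi,a]={}&\LL_t\phi[\xi,\cc_t(\xi,\mu,a)]+\E^1f_t(\xi,\mu,a),\qquad
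\NN\phi(t,\mu)=\inf_{(\xi,a):\ \xi\sim\mu}\NN_t\phi[\xi,a].
\end{align*}
The first line of \eqref{SHJB} then reads $-\NN u=0$. By ($\mathcal A$1) and the definition of $\mathscr S_2$,
\begin{equation}\label{Ncont}
|\NN_t\phi[\xi_1,a]-\NN_t\phi[\xi_2,a]|\le C_\phi(1+\|\xi_1\|)\big(\|\xi_1-\xi_2\|^\vartheta+\|\xi_1-\xi_2\|\big).
\end{equation}
Enumerate as $(\mathfrak a_i)$ the maps $\R^d\times[0,1]\to A$ that are simple over a fixed countable generating algebra and take values in a fixed countable dense subset of $A$. They are dense, for convergence in measure, under every probability measure on $\R^d\times[0,1]$. Hence, if $\xi$ is a function of $U_1$ with law $\mu$,
\begin{equation}\label{countable}
\NN\phi(t,\mu)=\inf_i\NN_t\phi[\xi,\mathfrak a_i(\xi,U_2)].
\end{equation}
In particular $\NN\phi$ is progressively measurable.

We need the It\^o-Wentzell-Lions formula of dos Reis and Platonov \cite{DRP} in the following form.

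\begin{lemma}\label{lem:ito}
Let $\phi\in\mathscr S_2$ and $\tau\le\theta$ in $\mathcal T_0$. Let $dX=c\,d\bW$ on $[\tau,T]$, with $c$ bounded and progressive and $X_\tau\in L^2(\F_\tau)$. Then, with $\mu_s=\law{X_s}$,
\[
\E_\tau\phi(\theta,\mu_\theta)-\phi(\tau,\mu_\tau)=\E_\tau\int_\tau^\theta\LL_s\phi[X_s,c_s]\,ds .
\]
\end{lemma}

\begin{proof}
For the terms $\lambda(t)\mu(\psi)$ this is It\^o's formula. For $\phi\in\mathscr S$, the field $\phi(s,\frac1N\sum_i\delta_{x_i})$ is $C^2$ in $(x_1,\dots,x_N)$. Its gradient is $\frac1N\partial_\mu\phi(x_i)$, and its Hessian is $\frac{\delta_{ij}}N\partial_x\partial_\mu\phi(x_i)+\frac1{N^2}\partial_\mu^2\phi(x_i,x_j)$; see \cite[Vol.~I, Chapter 5]{CD}. Apply the classical It\^o-Wentzell formula \cite[Section 1.4]{Roz} along $N$ copies of $(X,c)$ that are independent given $W^0$, and take $\E_\tau$. The diagonal terms in $\partial^2_\mu\phi$ contribute $O(1/N)$. The other terms converge by the conditional law of large numbers and dominated convergence.
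\end{proof}

\subsection{Test Functions and the Definition of Viscosity Solution}

Let $\mathscr U$ be the class of $\mathbb F^0$-adapted fields $u$ that are a.s.\ continuous on $[0,T]\times\Pt$ and satisfy $\E\sup_{t,\mu}|u(t,\mu)|^2<\infty$. It contains the class $\mathcal S^2(C_b(\Pt))$ used in \cite{CQB}.

\begin{definition}\label{def:visc}
Let $\tau\le\hat\tau$ be in $\mathcal T_0$. Let $\brho$ be an $\F^0_\tau$-measurable $\Pt$-valued random variable, and let $\Omega_\tau\in\F^0_\tau$ be a subset of $\{\tau<\hat\tau\}$ with positive probability. For $u\in\mathscr U$, the set $\underline{\mathcal G}u(\tau,\brho,\hat\tau;\Omega_\tau)$ consists of the $\phi\in\mathscr S_2$ such that, a.s.\ on $\Omega_\tau$,
\begin{equation}\label{touch}
(\phi-u)(\tau,\brho)=0=\essinf_{\bar\tau\in\mathcal T_0,\ \bar\tau\ge\tau}\E_\tau\Big[\inf_{\mu\in\Pt}(\phi-u)(\bar\tau\wedge\hat\tau,\mu)\Big].
\end{equation}
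The set $\overline{\mathcal G}u(\tau,\brho,\hat\tau;\Omega_\tau)$ is defined with $\esssup$ and $\sup$. Put $\theta_n=(\tau+1/n)\wedge\hat\tau$.

The field $u$ is a \emph{viscosity subsolution} if $u(T,\cdot)\le G$ and, for all such data and all $\phi\in\underline{\mathcal G}u(\tau,\brho,\hat\tau;\Omega_\tau)$,
\[
\limsup_{n\to\infty}\ n\,\E_\tau\int_\tau^{\theta_n}\NN\phi(s,\brho)\,ds\ge0\quad\text{a.s.\ on }\Omega_\tau .
\]
It is a \emph{viscosity supersolution} if $u(T,\cdot)\ge G$ and, for all $\phi\in\overline{\mathcal G}u(\tau,\brho,\hat\tau;\Omega_\tau)$, the lower limit of the same expression is at most $0$ on $\Omega_\tau$. It is a \emph{viscosity solution} if it is both.
\end{definition}

Conditional expectations are computed on the events $\{M_2(\brho)\le k\}$ when necessary. The precise form of the limit plays no role in the uniqueness proof. We use only that a subsolution has no test function with $\NN\phi$ below a negative constant, and the symmetric fact for supersolutions.

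\begin{remark}\label{rem:sharp}
One cannot replace $\mathscr S_2$ by $\mathscr S$ in this definition. Let all data vanish, so that $v=0$. Put $u(t,\mu)=(T-t)k(M_2(\mu))$, with $k(r)=r\sin r/(1+r)$. Given $\rho\in\Pt$ and $r>0$, the measures $(1-\frac1n)\rho+\frac1n\delta_{x_n}$ with $|x_n|^2=nr$ converge to $\rho$ in $\mathcal W_1$, and their second moments converge to $M_2(\rho)+r$. Elements of $\mathscr S$ are $\mathcal W_1$-Lipschitz. So for $\phi\in\mathscr S$ and $t<T$, the function $(\phi-u)(t,\cdot)$ has no global maximum or minimum. With test functions from $\mathscr S$ only, $u$ would be a second solution.
\end{remark}

\subsection{Existence of the Viscosity Solution}

\begin{theorem}\label{thm:exist}
Let ($\mathcal A$1) hold. Then $v$ is a viscosity solution of \eqref{SHJB}.
\end{theorem}

\begin{proof}
Fix data as in Definition \ref{def:visc}. By localization we may assume that $M_2(\brho)$ is bounded. Choose $\xi$, a measurable function of $(\brho,U_1)$, with $\law\xi=\brho$. For a control $\alpha$ and $X=X^{\tau,\xi,\alpha}$, put
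\[
I_n(\alpha)=\E_\tau\Big[\int_\tau^{\theta_n}f_s(X_s,\mu_s,\alpha_s)\,ds+\phi(\theta_n,\mu_{\theta_n})\Big]-\phi(\tau,\brho).
\]
By Lemma \ref{lem:ito} and \eqref{Ncont}, uniformly in $\alpha$,
\begin{equation}\label{In}
I_n(\alpha)=\E_\tau\int_\tau^{\theta_n}\NN_s\phi[\xi,\alpha_s]\,ds+O(n^{-1-\vartheta/2}).
\end{equation}

\textbf{Step 1.} Let $\phi\in\underline{\mathcal G}v$. By \eqref{touch} and Theorem \ref{thm:dpp}(ii), we have $I_n(\alpha)\ge0$ on $\Omega_\tau$ for every $\alpha$. Take $\alpha_s=\mathfrak a_i(\xi,U_2)$, where $i=i(s,\omega^0)$ is the first index that attains the infimum \eqref{countable} at $(s,\brho)$ up to $1/n$. This is a control, and \eqref{In} gives the subsolution inequality.

\textbf{Step 2.} Let $\phi\in\overline{\mathcal G}v$. The same two facts give $\essinf_\alpha I_n(\alpha)\le0$ on $\Omega_\tau$. Since $\NN_s\phi[\xi,\alpha_s]\ge\NN\phi(s,\brho)$, the supersolution inequality follows from \eqref{In}.
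\end{proof}

\subsection{Uniqueness of the Viscosity Solution}

\subsubsection{A variational principle and a comparison result}

\begin{lemma}\label{lem:vp}
Let $F$ be adapted and a.s.\ continuous on $[t_0,T]\times\Pt$. Assume that $-\Xi(1+M_2(\mu))\le F(t,\mu)\le\Xi$ for some $\Xi\in L^2(\F^0_T)$, and let $\delta\in(0,1)$. Then there is a deterministic smooth function $\psi\ge0$, with $\psi(0)=0$ and $|D^2\psi|+|D^3\psi|\le C_d\delta$, such that the process
\[
S_t=\sup_{\mu\in\Pt}\{F(t,\mu)-\mu(\psi)\}
\]
has the following property. There are $\tau\in\mathcal T_{t_0}$ and an $\F^0_\tau$-measurable $\brho$ with
\[
\E S_\tau=\sup_{\theta\in\mathcal T_{t_0}}\E S_\theta,\qquad S_\tau=F(\tau,\brho)-\brho(\psi).
\]
\end{lemma}

\begin{proof}
Call $(\theta,\brho)$ a \emph{pair} if $\theta\in\mathcal T_{t_0}$ and $\brho$ is $\F^0_\theta$-measurable with finitely many values. The \emph{value} of a field is the supremum of its expectation over all pairs. The \emph{deficit} of a pair is the amount by which it falls short of the value. Fix a smooth $\chi$ with $0\le\chi\le|x|^2$, equal to $0$ for $|x|\le1$ and to $|x|^2$ for $|x|\ge2$. Put $\chi_R=R^2\chi(\cdot/R)$.

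\textbf{Step 1.} Let $F_0=F$. Given $F_{n-1}$, with value $\mathsf v_{n-1}$, choose a pair $(\tau_n,\brho_n)$ with deficit at most $4^{-n}$. Then choose $R_n\ge n$ such that $\E\brho_k(\chi_{R_n})\le4^{-n}$ for all $k\le n$, and set $F_n=F_{n-1}-\delta2^{-n}\mu(\chi_{R_n})$.

The function $\psi=\sum_n\delta2^{-n}\chi_{R_n}$ has the stated bounds. Let $F_\infty=F-\mu(\psi)$, with value $\mathsf v$. By construction,
\[
\mathsf v\ge\E F_\infty(\tau_n,\brho_n)\ge\mathsf v_{n-1}-2\cdot4^{-n}\ge\mathsf v-2\cdot4^{-n}.
\]
From now on deficits refer to $F_\infty$. For a pair $(\theta,\brho)$ with deficit $D$,
\[
\delta2^{-n}\E\brho(\chi_{R_n})\le\E(F_{n-1}-F_\infty)(\theta,\brho)\le2\cdot4^{-n}+D .
\]
Hence any sequence of pairs $(\theta_k,\brho'_k)$ whose deficits tend to zero satisfies
\[
\lim_{R\to\infty}\sup_k\E\int_{|x|>R}|x|^2\,\brho'_k(dx)=0 .
\]
It follows that the laws of the $\brho'_k$ are tight in $\Pt$.

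\textbf{Step 2.} Sorting two pairs by time, separately for each $\omega^0$, produces two pairs with the same total deficit. So $\min_{n\le k\le k_n}\tau_k$, together with the corresponding measure, is a pair $(\tau'_n,\brho'_n)$ with deficit at most $\sum_{k\ge n}2\cdot4^{-k}$. Choose $k_n$ so large that $\tau'_n$ converges in probability to the stopping time $\tau=\liminf_k\tau_k$. By tightness and continuity,
\begin{equation}\label{vp1}
F_\infty(\tau'_n,\brho'_n)-F_\infty(\tau,\brho'_n)\to0\quad\text{in probability}.
\end{equation}

\textbf{Step 3.} The supremum defining $S$ can be restricted to a countable set, and $|S|\le\Xi$. By monotone convergence, $\E S_\theta\le\mathsf v$ for every $\theta\in\mathcal T_{t_0}$. Let $\Delta_n=F_\infty(\tau'_n,\brho'_n)-S_\tau$. By \eqref{vp1} and the bound $\Delta_n\le2\Xi$, we have $\E\Delta_n^+\to0$. Moreover $\E\Delta_n\to\mathsf v-\E S_\tau\ge0$. Thus $\E S_\tau=\mathsf v$ and $\Delta_n\to0$ in $L^1$.

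Along a subsequence, therefore, $F_\infty(\tau,\brho'_n)\to S_\tau$ a.s. By tightness, with probability arbitrarily close to one this subsequence visits a fixed compact set infinitely often. So the supremum $S_\tau$ is a.s.\ attained. The measurable selection theorem, applied to the complete $\sigma$-algebra $\F^0_\tau$, provides $\brho$.
\end{proof}

For $\eps>0$ and $R\ge1$, consider the following conditions on $\phi\in\mathscr S$. They are required to hold a.s.\ for all $(t,\mu)\in[t_0,T)\times\Pt$:
\begin{align}
\NN\phi(t,\mu)&\le\eps\mu(\psi_R),&\phi(T,\mu)&\ge G(\mu)-\eps\mu(\psi_R);\label{upper}\\
\NN\phi(t,\mu)&\ge-\eps\mu(\psi_R),&\phi(T,\mu)&\le G(\mu)+\eps\mu(\psi_R).\label{lower}
\end{align}

\begin{proposition}\label{prop:comp}
Let ($\mathcal A$1) hold, and let $u\in\mathscr U$ and $\phi\in\mathscr S$. If $u$ is a viscosity subsolution and $\phi$ satisfies \eqref{upper}, then
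\[
u(t_0,\mu)\le\phi(t_0,\mu)+C\eps\mu(\psi_R)\quad\text{a.s., for all }\mu\in\Pt .
\]
If $u$ is a viscosity supersolution and $\phi$ satisfies \eqref{lower}, then $u(t_0,\mu)\ge\phi(t_0,\mu)-C\eps\mu(\psi_R)$.
\end{proposition}

\begin{proof}
Adding $\lambda(t)\mu(\psi)$ to a field changes $\NN$ by $\lambda'(t)\mu(\psi)$, up to an error of modulus at most $C|\lambda(t)|\,\mu(|D\psi|+|D^2\psi|)$. This bound is two-sided, so the two assertions have the same proof. We give the first.

By \eqref{weights} there is $C_0=C_0(K,d)$ such that $\Phi=\phi+\eps e^{C_0(T-t)}\mu(\psi_R)$ is a strict classical supersolution:
\[
\NN\Phi\le-\eps\mu(\psi_R),\qquad\Phi(T,\cdot)\ge G .
\]
Suppose that $(u-\Phi)(t_0,\mu_*)>0$ with positive probability, for some $\mu_*\in\Pt$. Apply Lemma \ref{lem:vp} to $F=u-\Phi$. For small $\delta$ we have $\PP(S_{t_0}>0)>0$, whereas $S_T\le0$. By pasting stopping times, the optimality of $\tau$ gives
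\begin{equation}\label{optstop}
S_{t_0}\le\E_{t_0}S_\tau,\qquad\E_\tau S_{\bar\tau}\le S_\tau\quad\text{for all }\bar\tau\ge\tau .
\end{equation}
The first inequality shows that $\Omega_\tau=\{\tau<T\}$ has positive probability.

By martingale representation, $\tilde\Phi=\Phi+\mu(\psi)+\E_tS_\tau$ belongs to $\mathscr S_2$. We have $(\tilde\Phi-u)(\tau,\brho)=0$, and $\inf_\mu(\tilde\Phi-u)(\bar\tau,\mu)=S_\tau-S_{\bar\tau}$ for $\bar\tau\ge\tau$. So \eqref{optstop} shows that $\tilde\Phi\in\underline{\mathcal G}u(\tau,\brho,T;\Omega_\tau)$. On the other hand, for small $\delta$,
\[
\NN\tilde\Phi\le-\eps\mu(\psi_R)+C\delta\,\mu(1+|x|)\le-\eps/2 .
\]
This contradicts the subsolution property.
\end{proof}

\subsubsection{Uniqueness}

Write $\mu_0^\kappa$ for the convolution of $\mu_0$ with the centered Gaussian law of covariance $\kappa I$. The following theorem is proved in the Appendix.

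\begin{theorem}\label{thm:barrier}
Let ($\mathcal A$1) hold. Let $t_0\in[0,T)$ and $\eps\in(0,1)$, and let $\mu_0$ have compact support.
\begin{enumerate}[(i)]
\item There are $R\ge1$ and $\underline\phi\in\mathscr S$ satisfying \eqref{lower}, with $\E\underline\phi(t_0,\mu_0)\ge\E v(t_0,\mu_0)-\eps$.
\item There are $R\ge1$, $\kappa\in(0,\eps)$ and $\overline\phi\in\mathscr S$ satisfying \eqref{upper}, with $\E\overline\phi(t_0,\mu_0^\kappa)\le\E v(t_0,\mu_0)+\eps$.
\end{enumerate}
\end{theorem}

As in the last proof, $\underline\phi-\eps e^{C_0(T-t)}\mu(\psi_R)$ and $\overline\phi+\eps e^{C_0(T-t)}\mu(\psi_R)$ are then a classical subsolution and a classical supersolution on $[t_0,T]$. We can now prove the main result.

\begin{theorem}\label{thm:unique}
Let ($\mathcal A$1) hold. If $u_1\in\mathscr U$ is a viscosity subsolution and $u_2\in\mathscr U$ is a viscosity supersolution of \eqref{SHJB}, then a.s.
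\[
u_1\le v\le u_2\quad\text{on }[0,T]\times\Pt .
\]
In particular, $v$ is the unique viscosity solution in $\mathscr U$.
\end{theorem}

\begin{proof}
Fix $t_0,\mu_0,\eps$ as in Theorem \ref{thm:barrier}. We have $\mu_0^\kappa(\psi_R)\le\mu_0^\kappa(\psi_\infty)\le C$. Proposition \ref{prop:comp} applies both to $u_1$ and to $v$, so $u_1\vee v\le\overline\phi+C\eps$ at $(t_0,\mu_0^\kappa)$. Therefore
\[
\E(u_1-v)^+(t_0,\mu_0^\kappa)\le\E(\overline\phi-v)(t_0,\mu_0^\kappa)+C\eps\le C(\eps+\sqrt\kappa).
\]
Let $\eps\to0$. Continuity and Fatou's lemma give $u_1(t_0,\mu_0)\le v(t_0,\mu_0)$ a.s.

In the same way, $u_2\wedge v\ge\underline\phi-C\eps$ at $(t_0,\mu_0)$, so that $\E(v-u_2)^+(t_0,\mu_0)\le C\eps$. We conclude by taking a countable dense set of points $(t_0,\mu_0)$ and using continuity.
\end{proof}

\subsubsection{Uniqueness in the localized formulation}

We recall the notion of solution used in \cite{CQB}. Fix $L>0$. For each $(t_0,\rho_0)$, fix a function $\xi$ of $U$ with law $\rho_0$, and one progressive process $\gamma^0$ with $|\gamma^0|\le L$. Consider the processes
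\[
X_s=\xi+\int_{t_0}^s(\beta,\gamma,\gamma^0)\,d\bW,\qquad|\beta|,|\gamma|\le L .
\]
The set $\mathcal P_L^\tau(t_0,\rho_0)$ is formed from the laws $\law{X_\tau}$ by pasting along finite $\F^0_\tau$-partitions and passing to limits. We take limits in probability, since the set is treated as closed in \cite{CQB}.

Test functions belong to $\mathscr S$, and contact points belong to $\mathcal P_L^\tau(t_0,\rho_0)$. The infimum over $\Pt$ in \eqref{touch} is replaced by the essential infimum over $\mathcal P_L^{\bar\tau\wedge\hat\tau}(t_0,\rho_0)$. The subsolution inequality is
\[
\essliminf_{(s,\boldsymbol\mu)\to(\tau^+,\brho),\ \boldsymbol\mu\in\mathcal P_L^s(t_0,\rho_0)}\E_\tau\big[-1_{s<\hat\tau}\,\NN\phi(s,\boldsymbol\mu)\big]\le0\quad\text{on }\Omega_\tau .
\]
Supersolutions are defined symmetrically. We call these \emph{localized} sub- and supersolutions.

Since $\gamma^0$ is fixed, these sets need not contain the flows of \eqref{state} when $\sigma^0$ depends on the state or the control. This is why we used Definition \ref{def:visc}, and why the next theorem concerns uniqueness only. We also note that, contrary to a statement in \cite[Appendix A.3]{CQB}, the sets are not compact in probability for deterministic $\tau>t_0$. Indeed, pasting two distinct translates along independent events of probability $1/2$ gives a sequence with no convergent subsequence. We use compactness for fixed $\omega^0$ instead.

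\begin{theorem}\label{thm:local}
Let ($\mathcal A$1) hold. Every localized subsolution $u\in\mathscr U$ satisfies $u\le v$, and every localized supersolution $u\in\mathscr U$ satisfies $u\ge v$.
\end{theorem}

\begin{proof}
We treat a subsolution; the other case is symmetric. Take $\overline\phi,R,\kappa$ from Theorem \ref{thm:barrier}(ii), and put $\rho_0=\mu_0^\kappa$. Choose a sequence $(\beta^i,\gamma^i)$ that is dense in $L^2$ among the admissible pairs, and let $\mu^i_s$ be the corresponding conditional laws. With $N_s=\int_{t_0}^s\gamma^0\,dW^0$, the Burkholder-Davis-Gundy inequality conditionally on $W^0$ gives
\[
\Wt(\mu^i_s,\mu^i_{s'})\le C_L|s-s'|^{1/2}+\|N_s-N_{s'}\|,\qquad\mu^i_s(\psi_\infty)\le\Xi:=C_L\big(1+\E^1\sup_s|N_s|^4\big).
\]
Here $C_L$ and $\E\,\Xi^2$ are bounded independently of $\eps$.

It follows that the closure $\mathbb K_s$ of $\{\mu^i_s:i\ge1\}$ is compact and is Hausdorff continuous in $s$, and that $\mathbb K_{t_0}=\{\rho_0\}$. The set $\mathcal P_L^\tau(t_0,\rho_0)$ consists exactly of the $\F^0_\tau$-measurable selections of $\mathbb K_\tau$. Since the $\mu^i$ are adapted, $1\le\mu(\psi_R)\le\E_s\Xi$ on $\mathbb K_s$. Hence
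\[
\Phi=\overline\phi+2\eps(1+T-s)\,\E_s\Xi
\]
belongs to $\mathscr S$, and it satisfies $\NN\Phi\le-\eps$ on $\mathbb K_s$ and $\Phi(T,\cdot)\ge G$ on $\mathbb K_T$.

The process $S_s=\max_{\mathbb K_s}(u-\Phi)(s,\cdot)$ is continuous and adapted, with square integrable supremum. It therefore has an optimal stopping time $\tau$, and the maximum at $\tau$ is attained at some $\brho\in\mathcal P_L^\tau(t_0,\rho_0)$. If $\PP(S_{t_0}>0)>0$, then \eqref{optstop} shows that $\Phi+\E_sS_\tau$ is a test function on $\{\tau<T\}$, an event of positive probability. Its essential lower limit is at least $\eps$, a contradiction. So $u\le\Phi$ at $(t_0,\mu_0^\kappa)$, and we finish as in Theorem \ref{thm:unique}.
\end{proof}

\appendix
\section{Appendix}

We prove Theorem \ref{thm:barrier}. Throughout, ($\mathcal A$1) holds and $t_0,\mu_0,\eps$ are fixed. It is enough to obtain the conclusions with $C\eps$ in place of $\eps$. Constants $C'$ may depend on all parameters chosen before the mesh $h$ of a time grid, but not on $h$.

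For a smooth map $\varphi$ on $\R^d$ and a triple $c$, the It\^o coefficients of $\varphi(X)$ are
\[
\mathcal I\varphi(x,c)=\Big(D\varphi(x)\beta+\tfrac12D^2\varphi(x):(\gamma\gamma^\intercal+\gamma^0\gamma^{0;\intercal}),\ D\varphi(x)\gamma,\ D\varphi(x)\gamma^0\Big).
\]

\subsection{A Mollification on the Wasserstein Space}

The next lemma adapts the construction of \cite{CeD}.

\begin{lemma}\label{lem:moll}
For every $\delta\in(0,1)$ there exist $R\ge1$, $n\in\mathbb N$, a smooth periodic map $e:\R^d\to\R^n$, and a smooth compactly supported probability density $\varpi$ on $\R^n$, together with maps $\Theta_r(x,\zeta)\in\R^d$, Borel in $(r,x,\zeta)\in\operatorname{supp}\varpi\times\R^d\times[0,1]$, that have the following properties.
\begin{enumerate}[(i)]
\item The maps are smooth in $x$, and each $x$-derivative is uniformly bounded. Moreover $|\Theta_r|\le C_dR$, $|D\Theta_r|+|D^2\Theta_r|\le C_d$, and
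\[
\int_0^1\big(|\Theta_r-x|^2+|D\Theta_r-I|^2+|D^2\Theta_r|^2\big)(x,\zeta)\,d\zeta\le\delta\psi_R(x).
\]
\item Let $\MM_r\mu$ be the image of $\mu\otimes\mathrm{Leb}$ under $\Theta_r$. There are a compact set $Q\subset\R^n$ and a continuous map $z\mapsto\mathfrak m_z$ from $Q$ to $\Pt$ such that $\mu(e)+r\in Q$ and $\MM_r\mu=\mathfrak m_{\mu(e)+r}$.
\end{enumerate}
\end{lemma}

By (ii), for every continuous function $w$ on $\Pt$,
\begin{equation}\label{smooth}
\int w(\MM_r\mu)\,\varpi(r)\,dr=\int_Qw(\mathfrak m_z)\,\varpi(z-\mu(e))\,dz ,
\end{equation}
and this is a $C_b^\infty$ function of the vector $\mu(e)$.

\begin{proof}
Fix a smooth $4$-periodic function $\iota_1$ with $\iota_1(s)=s$ on $[-1,1]$, and put $\iota(x)=(R\iota_1(x_i/R))_{i\le d}$. This map is defined on the torus $\R^d/4R\mathbb Z^d$. Let $\mathsf u$ be the uniform probability density on the torus, and let $\mathsf f_k$ be the product Fej\'er density of degree $k$. Let $\mathsf n$ be a random variable in $[-2R,2R)^d$ with density $\mathsf f_k$. Then $\E|\mathsf n|^2\to0$ as $k\to\infty$.

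Identify with $\R^n$ the space of real trigonometric polynomials on the torus with mean zero and degree at most $k$ in each variable. The set $Q=\{z:\mathsf u+z\ge0\}$ is compact and convex, and contains $0$ in its interior. Let $\mathfrak m_z$ be the image under $\iota$ of the density $\mathsf u+z$. For $\varsigma\in(0,1)$, put $e(x)=(1-\varsigma)(\mathsf f_k(\cdot-x)-\mathsf u)$, and take $\varpi$ supported in $\varsigma Q$.

Using the uniform variable $\zeta$, define $\Theta_r(x,\zeta)$ as follows. With probability $1-\varsigma$ it equals $\iota(x+\mathsf n)$. With probability $\varsigma$ it is a point independent of $x$, with law $\mathfrak m_{r/\varsigma}$. Property (ii) follows from the identity
\[
\mathsf u+\mu(e)+r=(1-\varsigma)\,\mathsf f_k*\mu+\varsigma(\mathsf u+r/\varsigma).
\]
The uniform bounds in (i) are clear. In the first of the two cases, if $|x|,|\mathsf n|\le R/2$, the integrand in (i) equals $|\mathsf n|^2$. In all cases it is at most $C_d(R^2+|x|^2)$. So the integral is at most
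\[
\E|\mathsf n|^2+C_d(R^2+|x|^2)\big(\varsigma+\PP(|\mathsf n|>R/2)+1_{|x|>R/2}\big).
\]
For $|x|>R/2$ we have $R^2+|x|^2\le25\psi_R(x)/R^2$. Choose first $R$ large, and then $k$ large and $\varsigma$ small.
\end{proof}

Let $\xi$ have law $\mu$, let $|c|\le L$, and let $\zeta$ be uniform and independent of $(\xi,c)$. Put $\tilde\xi=\Theta_r(\xi,\zeta)$ and $\tilde c=\mathcal I(\Theta_r(\cdot,\zeta))(\xi,c)$. Then $\tilde\xi$ has law $\MM_r\mu$, and by (i),
\begin{equation}\label{shake}
|\tilde c|\le C_L,\qquad\|\tilde\xi-\xi\|^2\le\delta\mu(\psi_R),\qquad\|\tilde c-c\|^2\le C_L\delta\mu(\psi_R).
\end{equation}
The constant $C_L$ depends only on $L$ and $d$. It does not depend on $\delta$, nor on the number of columns of $\gamma$.

\subsection{Cylindrical Fields}

We call a field \emph{cylindrical} if it has the form
\[
\phi^0(s,\mu)=\mathsf V(s,\eta_s,\mu(e)),\qquad d\eta_s=\mathsf p_s\,ds+\mathsf q_s\,dW^0_s .
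\]
Here $\eta$ is finite dimensional, and $\mathsf p,\mathsf q$ are bounded and $\mathbb F^0$-progressive. The function $\mathsf V(s,y,z)$ is deterministic, continuous and piecewise $C^1$ in $s$. Both $\mathsf V$ and $\partial_s\mathsf V$ are bounded in $C_b^\infty$ as functions of $(y,z)$.

Let $\mathsf b[\xi,c]$ and $\mathsf s[\xi,c]$ be the $\E^1$-expectations of the first and third components of $\mathcal Ie(\xi,c)$. If $dX=c\,d\bW$, then $d\mu_s(e)=\mathsf b[X_s,c_s]\,ds+\mathsf s[X_s,c_s]\,dW^0_s$. The chain rule gives
\begin{equation}\label{cyl}
\LL_s\phi^0[\xi,c]=\partial_s\mathsf V+\mathcal D\mathsf V,\qquad
\mathcal D\mathsf V:=D\mathsf V\cdot\binom{\mathsf p_s}{\mathsf b}+\frac12D^2\mathsf V:\binom{\mathsf q_s}{\mathsf s}\binom{\mathsf q_s}{\mathsf s}^{\!\intercal}.
\end{equation}
If $\mathsf q$ is continuous, then $\phi^0\in\mathscr S$. In general, we define $\NN\phi^0$ by means of \eqref{cyl}. As in \cite{Qiu18,CQB}, errors that do not depend on $\mu$ are absorbed by a linear backward equation.

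\begin{lemma}\label{lem:correct}
Let $\phi^0$ be cylindrical, $\Gamma\in\mathcal L^2(\R)$ and $\bar\Gamma\in L^2(\F^0_T)$. Put $\mathsf g=\E[\int_{t_0}^T\Gamma_s\,ds+\bar\Gamma]$.
\begin{enumerate}[(i)]
\item If $\NN\phi^0\le\Gamma+\eps\mu(\psi_R)$ on $[t_0,T)$ and $\phi^0(T,\cdot)\ge G-\bar\Gamma-\eps\mu(\psi_R)$, then some $\phi\in\mathscr S$ satisfies \eqref{upper} and $\E\phi(t_0,\cdot)\le\E\phi^0(t_0,\cdot)+\mathsf g+\eps$.
\item If $\NN\phi^0\ge-\Gamma-\eps\mu(\psi_R)$ on $[t_0,T)$ and $\phi^0(T,\cdot)\le G+\bar\Gamma+\eps\mu(\psi_R)$, then some $\phi\in\mathscr S$ satisfies \eqref{lower} and $\E\phi(t_0,\cdot)\ge\E\phi^0(t_0,\cdot)-\mathsf g-\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $\mathsf q$ by the continuous process $\mathsf q^j_s=j\int_{(s-1/j)^+}^s\mathsf q_t\,dt$, and $\eta$ by the corresponding process $\eta^j$. By \eqref{cyl}, this changes $\phi^0$ by at most a constant times $|\eta_s-\eta^j_s|$. It changes $\NN\phi^0$ by at most a constant times $|\eta_s-\eta^j_s|+|\mathsf q_s-\mathsf q^j_s|$. Both bounds are uniform in $\mu$, and they tend to zero in $L^2$ as $j\to\infty$. Add these errors to $\bar\Gamma$ and $\Gamma$. Finally add to the field, or subtract from it, the process $\E_s[\int_s^T\Gamma_t\,dt+\bar\Gamma]$, whose drift is $-\Gamma_s$.
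\end{proof}

\subsection{Classical Subsolutions}

\begin{proof}[Proof of Theorem \ref{thm:barrier}(i)]
\textbf{Step 1: penalization.} Let $\mathbb B$ be the closed ball of triples with radius $K\vee C_K$, where $C_K$ is the constant in \eqref{shake} for $L=K$. For $\lambda\ge1$ and $c\in\mathbb B$, put
\[
\ell_s(x,\mu,c)=\min_{a\in A}\big\{f_s(x,\mu,a)+\lambda|c-\cc_s(x,\mu,a)|^2\big\}.
\]
This function is bounded and Lipschitz in $(x,\mu,c)$, with a constant $C_\lambda\ge K$. It satisfies
\begin{equation}\label{lf}
\ell_s(x,\mu,\cc_s(x,\mu,a))\le f_s(x,\mu,a).
\end{equation}
Let $X=\xi+\int_{t_0}^\cdot c\,d\bW$ with $c$ progressive and $\mathbb B$-valued, and let $\mu_s=\law{X_s}$. Choose a progressive minimizer $\alpha_s$ in $\ell_s(X_s,\mu_s,c_s)$, and put
\[
D^2=\E\int_{t_0}^T|c_s-\cc_s(X_s,\mu_s,\alpha_s)|^2\,ds .
\]
Gronwall's lemma gives $\sup_s\E|X_s-X_s^{t_0,\xi,\alpha}|^2\le CD^2$. Consequently
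\begin{equation}\label{pen}
\E\Big[\int_{t_0}^T\ell_s(X_s,\mu_s,c_s)\,ds+g(X_T,\mu_T)\Big]\ge\E J(t_0,\xi,\alpha)-CD+\lambda D^2\ge\E v(t_0,\law\xi)-\eps ,
\end{equation}
provided that $\lambda\ge C^2/(4\eps)$. Fix such a $\lambda$. Then fix the objects of Lemma \ref{lem:moll}, with $C_\lambda\sqrt\delta\le\eps$.

\textbf{Step 2: Markovian costs.} For a function $k(x,\mu,c)$ put
\[
|k|_*=\sup\frac{|k(x,\mu,c)|}{\psi_\infty(x)+\mu(\psi_\infty)} .
\]
The sublevel sets of the denominator are compact. By the Arzel\`a-Ascoli theorem, the functions that are bounded and Lipschitz with constant $C_\lambda$ form a totally bounded set for $|\cdot|_*$. So $\ell$ and $g$ are uniformly close, for $|\cdot|_*$, to finite combinations of deterministic such functions. The weights are bounded, and progressive or $\F^0_T$-measurable respectively. In $L^2$, the weights can be approximated by step processes, or by random variables, that are bounded Lipschitz functions of finitely many past values of $W^0$.

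We thus find a process $\eta_s=(W^0_{s\wedge s_1},\dots,W^0_{s\wedge s_N})$ and deterministic functions $\ell'_s(y,x,\mu,c)$ and $g'(y,x,\mu)$ with the following properties. They are bounded and Lipschitz in $(y,x,\mu,c)$, the function $\ell'$ is piecewise constant in $s$, and
\begin{equation}\label{markov}
\E\Big[\int_0^T\mathsf d_s^2\,ds+\bar{\mathsf d}^{\,2}\Big]\le\eps^2R^{-8},\qquad\mathsf d_s=|\ell_s-\ell'_s(\eta_s,\cdot)|_*,\quad\bar{\mathsf d}=|g-g'(\eta_T,\cdot)|_* .
\end{equation}
For this $\eta$ we have $\mathsf p=0$, and $\mathsf q$ is deterministic and piecewise constant.

\textbf{Step 3: an auxiliary value function.} For each $y$, consider the problem with control set $\mathbb B$, dynamics $dX=c\,d\bW$, and costs $\ell'_s(y+\eta_s,\cdot)$ and $g'(y+\eta_T,\cdot)$. It satisfies ($\mathcal A$1); let $v^y$ be its value function. Call a control \emph{$t$-fresh} if it does not depend on $W^0_{\cdot\wedge t}$. Let $w(t,y,\mu)$ be the infimum, over $t$-fresh controls, of the expected cost from $(t,\mu)$ with $y+\eta_s$ replaced by $y+\eta_s-\eta_t$.

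The function $w$ is deterministic, bounded and Lipschitz in $(y,\mu)$. Finite $\F^0_t$-pastings of $t$-fresh controls are dense in $L^2$ among all controls, so $v^y(t,\mu)=w(t,y+\eta_t,\mu)$. Apply Theorem \ref{thm:dpp}(ii) and (iii) to $v^y$ for all rational $y$, and use continuity in $y$. We find that $w$ is $\frac12$-H\"older in $t$, uniformly in $(y,\mu)$. We also find that, for all $y$, all $t<t'$ and all $t$-fresh controls,
\begin{equation}\label{wdpp}
w(t,y,\mu_t)\le\E\Big[\int_t^{t'}\ell'_s(y+\eta_s-\eta_t,X_s,\mu_s,c_s)\,ds+w(t',y+\eta_{t'}-\eta_t,\mu_{t'})\Big].
\end{equation}

Trajectories that start from $\MM_r\mu_0$ satisfy $\E\psi_\infty(X_s)^2\le CR^8$. Hence \eqref{pen}, \eqref{markov} and \eqref{shake} give
\begin{equation}\label{winit}
\E w(t_0,\eta_{t_0},\MM_r\mu_0)\ge\E v(t_0,\MM_r\mu_0)-C\eps\ge\E v(t_0,\mu_0)-C\eps .
\end{equation}

\textbf{Step 4: smoothing.} Take a mollifier $\varpi_1$ in the variable $y$, with support so small that the corresponding shifts change $w$, $\ell'$ and $g'$ by at most $\eps$. Put
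\[
\mathsf V^0(t,y,z)=\int\!\!\int_Qw(t,y-y',\mathfrak m_{z'})\,\varpi(z'-z)\,\varpi_1(y')\,dz'\,dy' .
\]
Each derivative of $\mathsf V^0$ in $(y,z)$ is bounded and $\frac12$-H\"older in $t$. Take a grid of mesh $h$ that contains $t_0$ and the jump times of $\mathsf q$ and $\ell'$. Let $\mathsf V$ be the linear interpolation of $\mathsf V^0$ in time along this grid. It defines a cylindrical field $\phi^0$.

Let $[t,t']$ be a grid interval. Let $(\xi,c)$ be a function of $U_1$, with $\xi\sim\mu$ and $|c|\le K$. Put $X_s=\xi+c(\bW_s-\bW_t)$ and $\mu_s=\law{X_s}$. The process $\Theta_r(X_s,U_2)$ has conditional law $\MM_r\mu_s$. Its It\^o coefficients form a $t$-fresh $\mathbb B$-valued control, which differs from $\tilde c$ by at most $C'\sqrt h$ in $L^2$.

Apply \eqref{wdpp} to this process, with $y-y'$ in place of $y$. Integrate in $(r,y')$ and use \eqref{smooth}. Then expand $\mathsf V^0(t',y+\eta_{t'}-\eta_t,\mu_{t'}(e))$ by It\^o's formula, with the time argument frozen at $t'$. At the point $(y,\mu(e))$ we obtain
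\[
\frac{\mathsf V^0(t')-\mathsf V^0(t)}{t'-t}+\mathcal D\mathsf V^0(t')+\int\E^1\ell'_t(y,\tilde\xi,\MM_r\mu,\tilde c)\,\varpi(r)\,dr\ge-\eps-C'\sqrt h .
\]
For $s\in[t,t')$, the first term equals $\partial_s\mathsf V(s)$, and the second is within $C'\sqrt h$ of $\mathcal D\mathsf V(s)$.

Take $h$ small and $y=\eta_s$. Since $|\tilde\xi|\le C_dR$, replacing $\ell'$ by $\ell$ costs at most $CR^4\mathsf d_s$. By \eqref{shake}, replacing $(\tilde\xi,\MM_r\mu,\tilde c)$ by $(\xi,\mu,c)$ then costs at most $CC_\lambda(\delta\mu(\psi_R))^{1/2}$. Thus
\[
\LL_s\phi^0[\xi,c]+\E^1\ell_s(\xi,\mu,c)\ge-CR^4\mathsf d_s-C\eps\mu(\psi_R).
\]
This holds simultaneously for all laws of $(\xi,c)$. Taking $c=\cc_s(\xi,\mu,a)$ and using \eqref{lf}, we get
\[
\NN\phi^0(s,\mu)\ge-CR^4\mathsf d_s-C\eps\mu(\psi_R).
\]
The same two replacements give $\phi^0(T,\mu)\le G(\mu)+CR^4\bar{\mathsf d}+C\eps\mu(\psi_R)$. By \eqref{winit}, $\E\phi^0(t_0,\mu_0)\ge\E v(t_0,\mu_0)-C\eps$. Lemma \ref{lem:correct}(ii) and \eqref{markov} complete the proof.
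\end{proof}

\subsection{Lipschitz Feedbacks by Entropic Rearrangement}

We use the existence of Schr\"odinger potentials in the following form; see \cite[Sections 1 and 2]{NW}. For $\mu,\nu\in\Pt$ and $\kappa>0$, there are $\varphi\in L^1(\mu)$ and $\bar\varphi\in L^1(\nu)$ such that
\begin{equation}\label{schr}
q(x,y)\,\mu(dx)\,\nu(dy),\qquad q(x,y)=\exp\big(2x\cdot y/\kappa-\varphi(x)-\bar\varphi(y)\big),
\end{equation}
is a coupling of $\mu$ and $\nu$.

Let $\xi_0$ be a function of $U_1$ with law $\mu_0$. Let $\alpha$ be a \emph{step control}: it takes finitely many values $a_1,\dots,a_M$, and is constant on the intervals of a partition of $[t_0,T]$. Put $X=X^{t_0,\xi_0,\alpha}$ and $\mu_s=\law{X_s}$. We enlarge $\Omega^1$ by an independent uniform variable $\zeta$, known at time $0$. We write $\cc^h$ for the convolution of $\cc$ in $x$ with a mollifier supported in the ball of radius $h$.

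\begin{proposition}\label{prop:feedback}
For each $\kappa\in(0,1/10)$ there is $\Lambda<\infty$ with the following property. For every grid $(t_k)$ of mesh $h\le\kappa$ that refines the partition of $\alpha$, there is an adapted c\`adl\`ag process $Z$, with $\bar\mu_s=\law{Z_s}$, such that:
\begin{enumerate}[(i)]
\item $\bar\mu$ is continuous, $\bar\mu_{t_0}=\mu_0^\kappa$, and $dZ_s=\cc^h_s(Z_s,\bar\mu_s,\alpha_s)\,d\bW_s$ on each $[t_k,t_{k+1})$;
\item given $W^0$, the law of $(Z_{t_k},\alpha_{t_k})$ is $\sum_jp^k_j(x)\,\bar\mu_{t_k}(dx)\,\delta_{a_j}(da)$, where $p^k_j\ge0$, $\sum_jp^k_j=1$ on $\R^d$, and each $(p^k_j)^{1/2}$ is $\Lambda$-Lipschitz;
\item $\sup_s\E|Z_s-X_s|^2\le C\kappa|\log\kappa|$ and $\sup_s\E\bar\mu_s(\psi_\infty)\le C$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: the free energy.} Let $\tau_0$ be the exit time of $X$ from the ball of radius $R_0$, and put $Y_s=X_{s\wedge\tau_0}$. Choose $R_0$ so that the ball contains the support of $\mu_0$ and
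\[
\PP(\tau_0<T)+\E\sup_s|X_s-Y_s|^2\le\kappa .
\]
We shall construct $Z_s$ so that, given $\omega=(\omega^0,\omega^1)$, it has an $\F_s$-measurable density $\varrho_s(\omega,\cdot)$. Its free energy is
\[
\mathcal E_s=\E\int\big(|x-Y_s|^2+\kappa\log\varrho_s(x)\big)\varrho_s(x)\,dx .
\]
For any probability density $\varrho$ and any $y$, Gibbs' inequality gives
\[
\int\big(\tfrac12|x-y|^2+\kappa\log\varrho\big)\varrho\,dx\ge-\tfrac{d\kappa}2\log(2\pi\kappa)\ge0 .
\]
Hence
\begin{equation}\label{gibbs}
\E|Z_s-Y_s|^2\le2\mathcal E_s .
\end{equation}
We start from the Gaussian density $\varrho_{t_0-}$ with mean $\xi_0$ and covariance $\kappa I$. Its free energy is at most $C\kappa|\log\kappa|$.

\textbf{Step 2: rearrangement at $t_k$.} Suppose that $\varrho^-=\varrho_{t_k-}$ has been constructed and has finite free energy. Fix $\omega^0$. Let $\bar\mu$ be the measure with density $\bar\mu(x)=\E^1\varrho^-(x)$, and let $\nu=\law{Y_{t_k}}$. Take $q$ as in \eqref{schr} for $(\bar\mu,\nu)$. Modify $\varphi$ on a $\bar\mu$-null set so that
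\[
\varphi(x)=\log\int e^{2x\cdot y/\kappa-\bar\varphi(y)}\,\nu(dy)\quad\text{for all }x\in\R^d .
\]
Since $|Y|\le R_0$, this function is finite and $2R_0/\kappa$-Lipschitz. With $\Lambda=4R_0/\kappa$ we therefore have, for all $x,x'$ and $\nu$-a.e.\ $y$,
\begin{equation}\label{qlip}
\int q(x,y')\,\nu(dy')=1,\qquad\int q(x',y)\,\bar\mu(dx')=1,\qquad q(x,y)\le e^{\Lambda|x-x'|}q(x',y).
\end{equation}
The second identity determines $\bar\varphi$ from $\varphi$. The requirements on $(\bar\mu,\nu,\varphi)$ then define a Borel subset of $\Pt\times\Pt\times C(\R^d)$. By measurable selection, we may take $\varphi$, and hence $q$, to be $\F^0_{t_k}$-measurable. Put
\[
\varrho^+(\omega,x)=q(x,Y_{t_k}(\omega))\,\bar\mu(x),\qquad p^k_j(x)=\E^1\big[q(x,Y_{t_k})1_{\{\alpha_{t_k}=a_j\}}\big].
\]
By \eqref{qlip}, $\varrho^+(\omega,\cdot)$ is a probability density, and $\E^1\varrho^+=\bar\mu$. Let $\varrho_{t_k}=\varrho^+$, and use $\zeta$ to draw $Z_{t_k}$ from this density. The conditional law given $W^0$ does not jump at $t_k$. Moreover $\sum_jp^k_j=1$ and $p^k_j(x)\le e^{\Lambda|x-x'|}p^k_j(x')$, which proves (ii).

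The rearrangement does not increase the free energy. Indeed, with $Y=Y_{t_k}$,
\[
|x-Y|^2+\kappa\log\varrho^+(x)=\big(|x|^2-\kappa\varphi(x)+\kappa\log\bar\mu(x)\big)+\big(|Y|^2-\kappa\bar\varphi(Y)\big).
\]
This is a function of $x$ plus a function of $\omega^1$. Both are integrable; for $\log\bar\mu$, use Jensen's inequality and the finite second moment. The measures $\varrho^\pm(\omega,x)\,dx\,\PP^1(d\omega^1)$ have the same two marginals, so they give this sum the same integral. Therefore
\[
\mathcal E_{t_k-}-\mathcal E_{t_k}=\kappa\,\E\int\varrho^-\log\frac{\varrho^-}{\varrho^+}\,dx\ge0 .
\]

\textbf{Step 3: transport on $[t_k,t_{k+1})$.} Let $Z$ solve the McKean-Vlasov equation in (i). Now regard $\bar\mu_s$ as a given adapted process. The random coefficients $x\mapsto\cc^h_s(x,\bar\mu_s,\alpha_s)$ do not depend on $\zeta$. They are smooth with bounded derivatives, and are $K$-Lipschitz. So they generate a stochastic flow of diffeomorphisms $\Pi_s(\omega,\cdot)$ \cite[Section 4.6]{Kun}, and $Z_s=\Pi_s(Z_{t_k})$. It follows that $Z_s$ has a density given $\omega$, and that
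\[
\log\varrho_s(Z_s)=\log\varrho_{t_k}(Z_{t_k})-\log\det D\Pi_s(Z_{t_k}).
\]
Let $\Sigma_l$ denote the columns of the two mollified diffusion matrices, and $B^l$ the corresponding components of $(W,W^0)$. Liouville's formula is
\[
d\log\det D\Pi_s=\Big(\operatorname{div}b^h-\frac12\sum_l\operatorname{tr}\big[(D\Sigma_l)^2\big]\Big)ds+\sum_l\operatorname{div}\Sigma_l\,dB^l_s .
\]
Only first derivatives occur here. Hence $\E\log\varrho_s(Z_s)$ grows at rate at most $C$, independently of $h$.

Next, $dY_s=1_{s<\tau_0}\cc_s(Y_s,\mu_s,\alpha_s)\,d\bW_s$, and $\E\Wt^2(\bar\mu_s,\mu_s)\le2\E|Z_s-Y_s|^2+2\kappa$. Since $|\cc^h-\cc|\le Kh$ and $h\le\kappa$, It\^o's formula gives
\[
\frac d{ds}\E|Z_s-Y_s|^2\le C\big(\E|Z_s-Y_s|^2+\kappa\big).
\]
Together with \eqref{gibbs}, these two estimates give $\frac d{ds}\mathcal E_s\le C(\mathcal E_s+\kappa)$ between grid times.

\textbf{Step 4.} The free energy stays finite, so the construction continues up to time $T$. By Step 2 and Gronwall's lemma, $\mathcal E_s\le C\kappa|\log\kappa|$. This proves the first bound in (iii). Finally, $\E\bar\mu_s(\psi_\infty)$ does not jump at grid times, and between them its derivative is at most $C\E\bar\mu_s(\psi_\infty)$, by It\^o's formula. This proves the second bound.
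\end{proof}

\subsection{Classical Supersolutions}

With the objects of Lemma \ref{lem:moll}, define
\[
\Psi(\mu,\mu')=\iint\Wt^2(\MM_r\mu,\MM_{r'}\mu')\,\varpi(r)\varpi(r')\,dr\,dr',\qquad\mathsf t(\mu,\mu')=\delta\big(\mu(\psi_R)+\mu'(\psi_R)\big).
\]
As in \eqref{smooth}, $\Psi(\mu,\mu')=\bar\Psi(\mu(e),\mu'(e))$ for some $\bar\Psi\in C_b^\infty(\R^{2n})$. By \eqref{shake},
\begin{equation}\label{PsiW}
\Wt^2\le3\Psi+3\mathsf t,\qquad\Psi\le3\Wt^2+3\mathsf t .
\end{equation}
The generator of $\Psi$ along two flows driven by the same common noise is
\[
\mathscr D[\xi,c;\xi',c']=D\bar\Psi\cdot\binom{\mathsf b}{\mathsf b'}+\frac12D^2\bar\Psi:\binom{\mathsf s}{\mathsf s'}\binom{\mathsf s}{\mathsf s'}^{\!\intercal}.
\]
Here $(\mathsf b,\mathsf s)$ is evaluated at $[\xi,c]$, and $(\mathsf b',\mathsf s')$ at $[\xi',c']$. Thus $\mathscr D$ depends only on the separate laws of $(\xi,c)$ and $(\xi',c')$.

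\begin{lemma}\label{lem:dist}
Let $p_1,\dots,p_M\ge0$ be functions on $\R^d$ with sum one and with $\Lambda$-Lipschitz square roots. Let $(\xi,a)$ have law $\sum_jp_j\mu\otimes\delta_{a_j}$, and let $(\xi',a')$ have law $\sum_jp_j\mu'\otimes\delta_{a_j}$. There is a constant $C_1\ge2K$, depending only on $K,d,M,\Lambda$, such that for every $(s,\omega^0)$,
\begin{align*}
\mathscr D\big[\xi,\cc_s(\xi,\mu,a);\,\xi',\cc_s(\xi',\mu',a')\big]&\le C_1(\Psi+\mathsf t)(\mu,\mu'),\\
|\E^1f_s(\xi,\mu,a)-\E^1f_s(\xi',\mu',a')|&\le C_1\Wt(\mu,\mu').
\end{align*}
\end{lemma}

\begin{proof}
The second bound holds because $\sum_jp_j(x)f_s(x,\mu,a_j)$ is Lipschitz in $(x,\mu)$.

For the first, write $b_j,\sigma_j,\sigma^0_j$ for the coefficients at $(s,\omega^0,x,\mu,a_j)$. Define the triple $\mathsf k(x,\mu)=(\bar b,\bar\sigma,\bar\sigma^0)$ by
\[
\bar b=\sum_jp_jb_j,\qquad\bar\sigma^0=\sum_jp_j\sigma^0_j,\qquad\bar\sigma=\big(\sqrt{p_j}\,\sigma_j,\ \sqrt{p_j}\,(\sigma^0_j-\bar\sigma^0)\big)_{j\le M}\in\R^{d\times2mM}.
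\]
It is bounded and Lipschitz in $(x,\mu)$, with a constant $L=L(K,M,\Lambda)$. Moreover
\[
\bar\sigma\bar\sigma^\intercal+\bar\sigma^0\bar\sigma^{0;\intercal}=\sum_jp_j\big(\sigma_j\sigma_j^\intercal+\sigma_j^0\sigma_j^{0;\intercal}\big).
\]
So $(\mathsf b,\mathsf s)$ and $(\mathsf b',\mathsf s')$ do not change if we replace the two triples in $\mathscr D$ by $c=\mathsf k(\xi,\mu)$ and $c'=\mathsf k(\xi',\mu')$.

On an auxiliary space, with an idiosyncratic Brownian motion of dimension $2mM$, let $X_t=\xi+c\bW_t$ and $X'_t=\xi'+c'\bW_t$. Let $\mu_t$ and $\mu'_t$ be their laws given the common noise. These laws do not depend on how $\xi$ and $\xi'$ are coupled. By It\^o's formula, $\mathscr D$ is the derivative of $\E\Psi(\mu_t,\mu'_t)$ at $t=0$.

Fix $r$ and $r'$. By the gluing lemma, we can couple $(\xi,\zeta)\sim\mu\otimes\mathrm{Leb}$ with $(\xi',\zeta')\sim\mu'\otimes\mathrm{Leb}$, independently of the Brownian motions, so that $\tilde\xi=\Theta_r(\xi,\zeta)$ and $\tilde\xi'=\Theta_{r'}(\xi',\zeta')$ are optimally coupled. Thus $\mathsf w:=\Wt^2(\MM_r\mu,\MM_{r'}\mu')=\|\tilde\xi-\tilde\xi'\|^2$. It\^o's formula gives
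\begin{align*}
\E\Wt^2(\MM_r\mu_t,\MM_{r'}\mu'_t)&\le\E|\Theta_r(X_t,\zeta)-\Theta_{r'}(X'_t,\zeta')|^2\\
&\le\mathsf w+t\big(\mathsf w+\|\tilde c-\tilde c'\|^2\big)+O(t^{3/2}),
\end{align*}
with a remainder that is uniform in $(r,r')$. We have $\|c-c'\|\le2L\|\xi-\xi'\|$, and $\|\xi-\xi'\|^2\le3\mathsf w+3\mathsf t$ by \eqref{shake}. Using \eqref{shake} again, we get $\|\tilde c-\tilde c'\|^2\le C_L(\mathsf w+\mathsf t)$. Integrate in $(r,r')$, subtract $\Psi(\mu,\mu')$, divide by $t$, and let $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}(ii)]
\textbf{Step 1: choice of the parameters.} Step controls are dense for convergence in $dt\otimes\PP$-measure, and $\E J(t_0,\xi_0,\cdot)$ is continuous for this convergence. So there is a step control $\alpha$ with
\[
\E J(t_0,\xi_0,\alpha)\le\E v(t_0,\mu_0)+\eps .
\]
Choose $\kappa<\eps\wedge\frac1{10}$ with $\kappa|\log\kappa|\le\eps^2$. Take $\Lambda$ from Proposition \ref{prop:feedback}, and then $C_1$ from Lemma \ref{lem:dist}. Neither depends on $\delta$ or $h$. Put
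\[
C_2=3C_1^2/\eps,\qquad\lambda_s=C_2e^{(C_1+1)(T-s)} .
\]
Then $\lambda'_s+C_1\lambda_s+C_2\le0$. By \eqref{PsiW},
\begin{equation}\label{young}
C_1\Wt\le\eps+C_2(\Psi+\mathsf t).
\end{equation}
Choose $\delta$ with $(C_1+1)\lambda_0\delta\le\eps$. This fixes $R$, $e$ and $\Psi$. Finally take a grid of mesh $h\le\kappa$, and the process $Z$ of Proposition \ref{prop:feedback}.

\textbf{Step 2: the field.} Put
\[
\phi^0(s,\mu)=\lambda_s\Psi(\mu,\bar\mu_s),
\]
with $\bar\mu_s=\mu_0^\kappa$ for $s\le t_0$. The process $\eta_s=\bar\mu_s(e)$ does not jump. On $[t_0,T]$ it is an It\^o process with the bounded coefficients $(\mathsf b,\mathsf s)[Z_s,\cc^h_s(Z_s,\bar\mu_s,\alpha_s)]$. So $\phi^0$ is cylindrical.

Let $s\in[t_k,t_{k+1})$ and $\mu\in\Pt$, and fix $\omega^0$. In the infimum defining $\NN\phi^0(s,\mu)$, take $(\xi,a)$ with law $\sum_jp^k_j\mu\otimes\delta_{a_j}$. By \eqref{cyl},
\[
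\NN\phi^0(s,\mu)\le\lambda'_s\Psi(\mu,\bar\mu_s)+\lambda_s\mathscr D\big[\xi,\cc_s(\xi,\mu,a);\,Z_s,\cc^h_s(Z_s,\bar\mu_s,\alpha_s)\big]+\E^1f_s(\xi,\mu,a).
\]
Replace $(Z_s,\bar\mu_s,\cc^h)$ by $(Z_{t_k},\bar\mu_{t_k},\cc)$. Since $\bar\Psi$ and $e$ have bounded derivatives, the error is at most $C'(h+\|Z_s-Z_{t_k}\|)$, uniformly in $\mu$.

Now $\alpha_s=\alpha_{t_k}$, so by Proposition \ref{prop:feedback}(ii) we can apply Lemma \ref{lem:dist} with $(\xi',a')=(Z_{t_k},\alpha_{t_k})$. Together with \eqref{young}, this gives
\begin{align*}
\NN\phi^0(s,\mu)\le{}&(\lambda'_s+C_1\lambda_s+C_2)\Psi(\mu,\bar\mu_{t_k})+(C_1\lambda_s+C_2)\,\mathsf t(\mu,\bar\mu_{t_k})+\eps\\
&+\E^1f_s(Z_{t_k},\bar\mu_{t_k},\alpha_s)+C'(h+\|Z_s-Z_{t_k}\|).
\end{align*}
The first term is nonpositive, and $(C_1\lambda_s+C_2)\delta\le\eps$. Hence $\NN\phi^0(s,\mu)\le\Gamma_s+\eps\mu(\psi_R)$, where
\[
\Gamma_s=\E^1f_s(Z_s,\bar\mu_s,\alpha_s)+\eps+\eps\bar\mu_{t_k}(\psi_R)+C'(h+\|Z_s-Z_{t_k}\|).
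\]
Since $G$ is $C_1$-Lipschitz, \eqref{young} also gives $\phi^0(T,\mu)\ge G(\mu)-\bar\Gamma-\eps\mu(\psi_R)$, where
\[
\bar\Gamma=G(\bar\mu_T)+\eps+\eps\bar\mu_T(\psi_R).
\]

\textbf{Step 3: the initial value.} The function $\psi_R$ has quadratic growth, so Proposition \ref{prop:feedback}(iii) shows that $\Gamma$ and $\bar\Gamma$ are square integrable. It also gives
\[
\E\Big[\int_{t_0}^T\Gamma_s\,ds+\bar\Gamma\Big]\le\E J(t_0,\xi_0,\alpha)+C\eps+C'\sqrt h .
\]
By \eqref{PsiW}, $\phi^0(t_0,\mu_0^\kappa)\le6\lambda_0\delta\,\mu_0^\kappa(\psi_\infty)\le C\eps$. Take $h$ so small that $C'\sqrt h\le\eps$. Lemma \ref{lem:correct}(i) then yields $\overline\phi\in\mathscr S$ that satisfies \eqref{upper} and
\[
\E\overline\phi(t_0,\mu_0^\kappa)\le\E v(t_0,\mu_0)+C\eps .\qedhere
\]
\end{proof}

\end{document}
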